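\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Vt}{\widetilde V}
\newcommand{\Dt}{\widetilde D}

\title{\textbf{Predictive inference with rolling windows:\\
how much coverage can a long memory cost?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction intervals obtained by backtesting: a model is refitted at each
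time on the preceding $L$ observations, and a quantile of its past errors sets the
margin for the next forecast. This is conformal prediction with a score that has
memory $L$. Barber and Pananjady bound its loss of coverage on iid data by $L/m$,
where $m$ is the number of scores. That bound is vacuous once the training window
is as long as the evaluation period. We show that a guarantee survives for every
window length, provided that the fitting algorithm treats its training points
symmetrically. No stability is required. At nominal miscoverage $\alpha$, the
worst-case loss of coverage in large samples has order
\[
\min\big\{L/m,\ \sqrt{\alpha L/m},\ \sqrt{\alpha}\big\}.
\]
The upper bound has a finite-sample form for iid data, and it holds asymptotically
for every stationary Markov chain with a positive transition density. The lower
bound comes from the arcsine law. Without symmetry, coverage can tend to zero. Our
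main tool is an inequality for stopping rules on finite exchangeable sequences,
which we prove by switching blocks.
\end{abstract}

\section{Introduction}

An old way to attach an interval to a forecast is to replay history. One slides a
window along the data, refits the model in each position, records the error of its
next prediction, and takes a quantile of these errors \citep{wg}. Each error is a
function of the current observation and the $L$ observations before it. The
procedure is therefore conformal prediction with a score that has \emph{memory}.

\citet{bp} analyze scores with memory through their switch coefficients. They show
that memory costs little when it is short compared with the calibration period. In
a backtest, however, the memory is the whole training set, which is often the longer
of the two. Every pair of scores then shares data, and their bound gives no
information even when the data are iid.

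One might expect that nothing can be said here without assuming that the algorithm
is stable. The calibration errors and the test error come from different fitted
models, and for this reason the ordinary jackknife can have zero coverage
\citep{jk}. This paper shows that rolling windows behave better, and determines the
order of their worst-case loss for every window length.

\subsection{The predictive inference problem}

Let $Z_i=(X_i,Y_i)\in\Zcal$ for $i\in[n+1]=\{1,\dots,n+1\}$, with $Y_{n+1}$
unobserved. Throughout, spaces are standard Borel and functions are measurable. A
fixed score function $s:\Zcal^{L+1}\to\R$ produces $m=n-L+1\ge2$ scores
\[
S_i=s(Z_i;Z_{i-1},\dots,Z_{i-L}),\qquad i=L+1,\dots,n+1.
\]
For $\alpha\in(0,1)$, let $\widehat q$ be the $\lceil(1-\alpha)m\rceil$-th smallest
of the calibration scores $S_{L+1},\dots,S_n$, or $+\infty$ if this index equals
$m$. The prediction set and its miscoverage probability are
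\begin{equation}\label{eq:set}
\widehat C_n=\{y: s((X_{n+1},y);Z_n,\dots,Z_{n-L+1})\le\widehat q\},
\qquad \err=\PP{Y_{n+1}\notin\widehat C_n}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:K}
\err=\PP{K<k},\quad\text{where } K=\sum_{i=L+1}^n\One{S_i\ge S_{n+1}}
\text{ and } k=\lfloor\alpha m\rfloor.
\end{equation}
For a stationary series, Corollary 1 of \citet{bp} states that
\begin{equation}\label{eq:bp}
\err\le\alpha+\min_{0\le\tau\le n-2L}\Big\{\frac{\tau+L}{m}+2\beta(\tau)\Big\}.
\end{equation}
Here $\beta(\tau)$ is the $\beta$-mixing coefficient across a gap of $\tau$ deleted
observations. For iid data, \eqref{eq:bp} gives $\err\le\alpha+L/m$.

\subsection{A motivating example}\label{sec:example}

\citet{bp} motivate their work with a moving average whose order is small compared
with the sample size. Consider the opposite regime. Let
$S_i=W_{i-L}+\dots+W_i$ for iid standard Gaussians $W_j$, and suppose that $L\ge m$.
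The differences $S_{n+1-j}-S_{n+1}$, for $j=1,\dots,m-1$, form a random walk with iid
symmetric increments. By the arcsine law \citep[Section XII.8]{feller}, the fraction
of time that this walk is positive has limiting distribution function
$x\mapsto\frac2\pi\arcsin\sqrt x$. Hence, as $m\to\infty$,
\begin{equation}\label{eq:arcsine}
\err\longrightarrow\frac2\pi\arcsin\sqrt\alpha .
\end{equation}
A nominal $90\%$ set covers about $79.5\%$ of the time, and a nominal $99\%$ set
about $93.6\%$ of the time. The loss is substantial, but it stops growing with $L$,
and it vanishes as $\alpha\to0$. Is this a special property of sums?

\subsection{Predictors with symmetric memory}

We will see that the relevant property of a sum is that it ignores the order of its
terms.

\begin{definition}[Symmetric memory]
A score has \emph{symmetric memory} if $s(z;z_1,\dots,z_L)$ is invariant under
permutations of $z_1,\dots,z_L$.
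\end{definition}

The main example is $S_i=|Y_i-\widehat f_i(X_i)|$, where
$\widehat f_i=\mathcal A(Z_{i-L},\dots,Z_{i-1})$ is refitted by a symmetric algorithm
$\mathcal A$. The algorithm may interpolate, select variables, or change its output
completely when one training point is replaced. Since the refitting is part of the
fixed function $s$, this falls within \eqref{eq:set}. Rolling sums, variances and
maxima are further examples.

\subsection{Related work}

\paragraph{Coverage through weak dependence of the scores.}
Besides \eqref{eq:bp}, coverage bounds for time series are available under mixing
\citep{oliveira} and under functional dependence \citep{zhai}. Rolling-origin
calibration is studied by \citet{halk} under local stationarity and weak dependence.
\citet{he} treat rolling-window forecasters with growing memory under regularity
conditions. These works give conditions for coverage to approach $1-\alpha$. In the
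setting considered here, \eqref{eq:arcsine} shows that it need not.

\paragraph{Guarantees for refitted models.}
For exchangeable data, the jackknife+ \citep{jk} and rolling conformal prediction
\citep{rolling} have miscoverage at most $2\alpha$ without stability. Both evaluate
the test point under many fitted models, whereas \eqref{eq:set} uses only the current
model and a list of past errors. The leave-a-window-out method of \citet{lwo} handles
time series and assumes stability. We are not aware of an earlier guarantee for
\eqref{eq:set} that allows $L\ge m$ and an arbitrary symmetric algorithm.

\paragraph{Outliers in reversible Markov chains.}
The closest mathematical precedent is due to \citet{cfp}. They prove that the first
state of a stationary reversible Markov chain ranks in the most extreme
$\varepsilon$ fraction of its trajectory with probability at most
$\sqrt{2\varepsilon}$. We borrow their plan, which is to compare the square of a
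one-sided probability with a two-sided probability and to bound the latter by
counting; see also \citet{bc}. Their comparison rests on reversibility and the Markov
property, and rolling-window scores have neither in general.

\subsection{Contributions and organization}

\begin{itemize}
\item For iid data and symmetric memory, we prove a finite-sample coverage guarantee
for every $L$. For long windows, miscoverage is at most $2\sqrt\alpha+o(1)$.
\item We give a matching lower bound. The linear loss $L/m$ has the right order for
$L\lesssim\alpha m$. Beyond that point the loss grows as $\sqrt{\alpha L/m}$, until
it saturates at order $\sqrt\alpha$.
\item We extend the guarantee to Markov chains with positive transition densities,
and we show that a mixing assumption alone would not suffice.
\end{itemize}
Section~\ref{sec:tools} develops the tools, and Section~\ref{sec:main} states the
coverage results. Section~\ref{sec:disc} discusses what remains open. All proofs are
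in Appendix~\ref{app}.

\section{Comparing the past and the future of a window}\label{sec:tools}

\subsection{A restart inequality}

In a stationary sequence, few scores can exceed nearly all of their neighbors on
\emph{both} sides. Miscoverage is a one-sided event, so we need to show that a score
which dominates its past has a fair chance of dominating part of its future.

Condition on the unordered contents of the current window. Moving backward in time
removes its points in a random order, and so does moving forward. The two directions
remove \emph{different} points, so they are exchangeable but not independent. An event
can be likely in each direction and yet impossible in both at once; an example is
that a given point is among the first $L/2$ removed. The following inequality takes
the place of independence.

A \emph{stopping rule} with horizon $t$ is a function $T$ of $t$ arguments, with values
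in $[t]\cup\{\infty\}$, such that whether $T=j$ is determined by the first $j$
arguments for each $j\in[t]$.

\begin{proposition}[Restart inequality]\label{prop:restart}
Let $\xi_1,\dots,\xi_{2t}$ be exchangeable, and let $T$ be a stopping rule with
horizon $t$. Put $A=\{T(\xi_1,\dots,\xi_t)=\infty\}$ and
$T'=T(\xi_{t+1},\dots,\xi_{2t})$. Then
\[
\PP{A}^2\le\frac2t\sum_{j=0}^{t-1}\PP{A,\ T'>j}.
\]
\end{proposition}

The proof, in Section~\ref{pf:restart}, restarts the rule each time it stops. As in
the switch argument of \citet{bp}, we exchange adjacent blocks, but here the stopping
rule chooses their lengths.

\subsection{Buffer processes}

We apply this inequality to a model that covers both iid observations and long blocks
of a Markov chain.

\begin{definition}[Buffer process]
Fix an integer $q\ge2$, a distribution $Q$ on a space $\Ecal$, and a function
$g:\Ecal\times\Ecal^q\to\R$. Let $(\zeta_i)_{i\in\mathbb Z}$ be iid with law $Q$.
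Independently, let $\sigma:\mathbb Z\to[q]$ be the $q$-periodic extension of a
uniformly random permutation of $[q]$. The buffer $B_i\in\Ecal^q$ holds $\zeta_j$ in
slot $\sigma(j)$, for $i-q\le j<i$. The \emph{buffer process} is $V_i=g(\zeta_i;B_i)$.
\end{definition}

On iid data, scores with symmetric memory form a buffer process with $q=L$ and $g=s$.

\begin{proposition}\label{prop:buffer}
Let $V^1,\dots,V^R$ be iid copies of a buffer process. Fix integers $1\le t\le q/2$,
$k\ge1$ and $M\ge\max\{3,t+1\}$, and define
\[
D=\sum_{r=1}^R\sum_{j=1}^t\One{V^r_{-j}\ge V^1_0},\qquad
\kappa=(\sqrt k+6\log M)^2 .
\]
Then
\[
\PP{D<k}\le\min\bigg\{2\sqrt{\frac\kappa t},\
\frac{\sqrt{6\kappa(t+\kappa)}}{Rt}\bigg\}+\frac1M .
\]
\end{proposition}

See Section~\ref{pf:buffer} for the proof. The first copy represents the recent past
of the test score, and the other copies represent distant parts of the calibration
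period. The logarithm accounts for an asymmetry between the two directions of time:
a point is scored just before it enters the window, and not just after it leaves.

\subsection{Connection to Markov chains}

The \emph{bag} of a stretch of data is the multiset of its values. We call a
stationary Markov chain \emph{positive} if it has a transition density
$p(z,z')\in(0,\infty)$ with respect to its stationary law $P$. A stationary Gaussian
vector autoregression of order one with nondegenerate noise is an example. A positive
chain is irreducible and aperiodic, so it converges to $P$ in total variation from
$P$-almost every starting point \citep[Theorem 4]{rr}. In particular, it is ergodic
and $\beta(\tau)\to0$.

Mixing makes two stretches of data nearly independent once a gap is deleted between
them. An unstable algorithm can react to a single deleted point, so we cannot afford
gaps. For bags, none are needed.

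\begin{proposition}\label{prop:bag}
Let $(Z_i)$ be a positive chain, and let $\mathcal B_\ell$ be the bag of
$Z_1,\dots,Z_\ell$. As $\ell\to\infty$, the total variation distance between the law
of $(Z_0,\mathcal B_\ell,Z_{\ell+1})$ and the product of its three marginals tends
to zero.
\end{proposition}

This is proved in Section~\ref{pf:bag}.

\section{Main results}\label{sec:main}

We first treat iid data, then show that the resulting bound has the right order, and
finally turn to dependent data.

\subsection{Coverage guarantee for the iid setting}

\begin{theorem}\label{thm:iid}
Let $Z_1,\dots,Z_{n+1}$ be iid, and let $s$ have symmetric memory $L$. Write
$\lambda=\min\{1,L/m\}$ and $\varepsilon_m=7(\log m)/\sqrt m$. Then
\[
\err\le\alpha+\min\Big\{\lambda,\ 8\sqrt\lambda\,(\sqrt\alpha+\varepsilon_m)\Big\}.
\]
If $L\ge2m$, then also
\[
\err\le2(\sqrt\alpha+\varepsilon_m).
\]
\end{theorem}

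The proof is in Section~\ref{pf:iid}. The term $\lambda$ in the minimum is
\eqref{eq:bp}, and the other two bounds are new. By de Finetti's theorem, the result
also holds for infinitely exchangeable sequences.

The remainder $\varepsilon_m$ does not involve $L$. The guarantee therefore applies
even when all of the fitted models share almost all of their training data. For
$L\ge2m$, running the backtest at level $\alpha_0^2/4$ gives miscoverage at most
$\alpha_0+2\varepsilon_m$, whatever the distribution and the symmetric algorithm.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lb}
Fix $\alpha\in(0,1/2]$. Suppose that $m\to\infty$ and $L/m\to\rho\in(0,\infty]$, and
put $\lambda_*=\min\{1,\rho\}$. There are iid data and scores with symmetric memory
$L$ for which
\[
\liminf\ \err\ge\alpha+\frac1{160}\min\big\{\lambda_*,\sqrt{\alpha\lambda_*}\big\}.
\]
\end{theorem}

The construction is in Section~\ref{pf:lb}. Together, Theorems~\ref{thm:iid}
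and~\ref{thm:lb} determine the limiting worst-case loss up to universal constants:
\begin{center}
\begin{tabular}{l|ccc}
window length & $L\le\alpha m$ & $\alpha m\le L\le m$ & $L\ge m$\\ \hline
order of $\err-\alpha$ & $L/m$ & $\sqrt{\alpha L/m}$ & $\sqrt\alpha$
\end{tabular}
\end{center}
For $L\ge2m$ the comparison is closer. By \eqref{eq:arcsine}, the limiting worst-case
miscoverage lies between $\frac2\pi\arcsin\sqrt\alpha$ and $2\sqrt\alpha$. No
symmetric algorithm is worse than the moving average by more than a factor of $\pi$.

\subsection{Coverage guarantee for the Markov setting}

The same constants hold in the limit for dependent data. We can also let the predictor
use a fixed number of recent observations in their time order.

\begin{theorem}\label{thm:markov}
Fix a positive chain, a level $\alpha\in(0,1)$, and an integer $h\ge0$. For each $n$,
let $s_n(z;z_1,\dots,z_L)$ be any score that is symmetric in $z_{h+1},\dots,z_L$.
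Suppose that $m\to\infty$ and $L/m\to\rho\in[0,\infty]$, and put
$\lambda_*=\min\{1,\rho\}$. Then
\[
\limsup\ \err\le\alpha+\min\big\{\lambda_*,\ 8\sqrt{\alpha\lambda_*}\big\}.
\]
If $\rho\ge2$, then also $\limsup\err\le2\sqrt\alpha$.
\end{theorem}

The proof is in Section~\ref{pf:markov}. It uses neither reversibility nor a rate of
mixing. The theorem also covers observations that are a function of a hidden positive
chain, since that function can be absorbed into the score.

\subsection{Can the assumptions be dropped?}

Without symmetry, the square-root guarantee fails even for iid data. It also fails if
positivity is replaced by mixing, because a bag of dependent observations can reveal
their order.

\begin{proposition}\label{prop:fail}
Let $\alpha\ge1/m$ and $\eta>0$. Each of the following settings contains an example
with $\err\ge\frac{L+1}{n+1}-\eta$:
\begin{itemize}
\item[(a)] iid data, and a score with memory $L$;
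\item[(b)] a stationary Markov chain with $\beta(1)=0$, and a score with symmetric
memory $L$.
\end{itemize}
\end{proposition}

See Section~\ref{pf:fail}. In both settings, coverage can tend to zero as
$L/m\to\infty$, for any fixed $\alpha$. The example in (b) has $X_i=Y_{i-1}$. Thus
symmetry in lagged feature--response pairs gives no protection by itself.

\section{Discussion}\label{sec:disc}

A backtest with a long window has strongly dependent scores, yet symmetry of the
fitting algorithm limits its miscoverage to order $\sqrt\alpha$. In the worst case it
therefore sits between the jackknife, which has no guarantee, and the jackknife+, whose
miscoverage has order $\alpha$.

Our results identify the order of the loss but not the best constants, and the bounds
are numerically conservative at common sample sizes. We do not know whether the
remainder $\varepsilon_m$ can be removed; it affects the order only when
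$\alpha m\lesssim\log^2m$. Theorem~\ref{thm:markov} is asymptotic, and a rate would
require a quantitative form of Proposition~\ref{prop:bag}. Finally, the restart
inequality assumes only finite exchangeability, so it may be useful for other
resampling schemes in which two runs draw on the same data.

\appendix

\section{Proofs}\label{app}

The three theorems come first. The propositions, whose proofs do not use the theorems,
follow.

\subsection{Proof of Theorem~\ref{thm:iid}}\label{pf:iid}

If $k=0$ then $\err=0$. So assume $k\ge1$, which gives $1/m\le\alpha$. Write
$a=\sqrt\alpha+\varepsilon_m$ and $\kappa=(\sqrt k+6\log m)^2$, so that
\begin{equation}\label{eq:kappa}
\sqrt\kappa+\log m\le a\sqrt m .
\end{equation}
The bound $\err\le\alpha+\lambda$ follows from \eqref{eq:bp} if $L<m$, and is trivial
otherwise. The remaining bounds need proof only when $a<1/2$, which forces $m>100$.

Suppose that $1\le t\le L/2$ and $R(L+t+1)\le n+1$. Put $e_r=n+1-(r-1)(L+t+1)$. The
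vectors $(S_{e_r-t},\dots,S_{e_r})$, $r\in[R]$, depend on disjoint sets of data. They
are therefore iid copies of $(V_{-t},\dots,V_0)$ for the buffer process with $q=L$ and
$g=s$. The corresponding count $D$ is at most $K$. By \eqref{eq:K} and
Proposition~\ref{prop:buffer} with $M=m$,
\begin{equation}\label{eq:master}
\err\le\min\bigg\{2\sqrt{\frac\kappa t},\
\frac{\sqrt{6\kappa(t+\kappa)}}{Rt}\bigg\}+\frac1m .
\end{equation}

If $L\ge2m$, take $t=m-1$ and $R=1$. Since $\kappa\le m/4$, we have
$\kappa/(m-1)\le(\kappa+1)/m$. Hence $\err\le2(\sqrt\kappa+2)/\sqrt m\le2a$ by
\eqref{eq:kappa}.

It remains to prove $\err\le\alpha+8a\sqrt\lambda$, and we may assume
$8a<\sqrt\lambda$. Then $49\le\kappa<\min\{L,m\}/64$. If $L\ge m$, take
$t=\lfloor m/2\rfloor\ge m/3$ and $R=1$ in \eqref{eq:master} to get
$\err\le2\sqrt3\,a+\alpha$.

If $L<m$, take $t=\lfloor L/2\rfloor$ and $R=\lfloor(n+1)/(L+t+1)\rfloor\ge1$. Then
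$t\ge1500$ and $\kappa\le t/31$. Since $m+L=n+1<(R+1)(L+t+1)$,
\[
m<R(L+t+1)+t+1\le R(4t+3)\le4.1\,Rt .
\]
Thus \eqref{eq:master} gives
\[
\err\le\frac{4.1}{m}\sqrt{6\cdot a^2m\cdot\frac{32}{31}\cdot\frac L2}+\alpha
\le8a\sqrt\lambda+\alpha . \qed
\]

\subsection{Proof of Theorem~\ref{thm:lb}}\label{pf:lb}

Let $\delta=\min\{\alpha,\lambda_*/(16\pi^2)\}$. Take $Z_i=(I_i,U_i,W_i)$ with
independent components, where $I_i$ is Bernoulli$(\alpha-\delta)$, $U_i$ is uniform on
$(0,1)$, and $W_i$ is standard Gaussian. Put $\Sigma_i=W_{i-L}+\dots+W_i$ and
\[
S_i=2I_i+\max_{i-L\le j\le i}U_j+\eta_n\Sigma_i .
\]
This score has symmetric memory. Choose $\eta_n>0$ so small that, with probability at
least $1-1/n$, the scores are ordered lexicographically by their three summands. We
work on this event.

Let $N=\sum_{i=L+1}^nI_i$, so that $N/m\to\alpha-\delta$ in probability. If
$I_{n+1}=1$, then $K\le N$. This case contributes $\alpha-\delta-o(1)$ to $\err$.

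Next suppose that $I_{n+1}=0$ and that the largest of $U_1,\dots,U_{n+1}$ is among the
last $L+1$. This event has probability at least $\frac12\cdot\frac{L+1}{m+L}$, whose
limit is at least $\lambda_*/4$. A window at lag greater than $L$ does not contain
that largest value, so
\[
K\le N+K_0,\qquad\text{where }
K_0=\sum_{j=1}^t\One{\Sigma_{n+1-j}\ge\Sigma_{n+1}}\text{ and }t=\min\{L,m-1\}.
\]
The count $K_0$ is independent of the $I_i$ and $U_i$. As in
Section~\ref{sec:example}, $K_0/t$ converges to the arcsine law. Since
$t/m\to\lambda_*$,
\[
\PP{N+K_0<k}\to\frac2\pi\arcsin\sqrt{\delta/\lambda_*}
\ge\frac2\pi\sqrt{\delta/\lambda_*}.
\]
Adding the two cases and using $\delta\le\sqrt{\delta\lambda_*}/(4\pi)$, we obtain
\[
\liminf\ \err-\alpha\ge\frac{\sqrt{\delta\lambda_*}}{2\pi}-\delta
\ge\frac{\sqrt{\delta\lambda_*}}{4\pi}
\ge\frac{\min\{\lambda_*,\sqrt{\alpha\lambda_*}\}}{16\pi^2}.
\]
Finally, $16\pi^2<160$. \qed

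\subsection{Proof of Theorem~\ref{thm:markov}}\label{pf:markov}

Since $\beta(\tau)\to0$, \eqref{eq:bp} gives $\limsup\err\le\alpha+\lambda_*$. We may
therefore assume $\rho>0$. We will sample a bounded number of calibration scores and
compare them with a buffer process whose slots hold long blocks of data.

Extend the chain to all integer times, and put $\ell=L-h$. Call $a=i-h$ the
\emph{anchor} of $S_i$. The score anchored at $a$ is a function of the \emph{head}
$(Z_a,\dots,Z_{a+h})$ and of the bag of the data in $[a-\ell,a)$.

Let $\ell'=\ell$ if $\rho<\infty$, and $\ell'=2m$ if $\rho=\infty$. Write
$\rho'=\lim\ell'/m\in(0,\infty)$. Fix $0<\theta<\theta'<\min\{1/2,1/\rho'\}$ and a
large integer $q$, and put $t=\lfloor\theta q\rfloor$. Define
\[
R=\begin{cases}1,&\rho\ge1,\\
\lfloor2(1+\rho)/(3\rho)\rfloor,&\rho<1,\end{cases}
\qquad a_r=n+1-h-(r-1)\lfloor3\ell/2\rfloor\quad(r\in[R]).
\]
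The test score is anchored at $a_1$. Below, $o(1)$ refers to letting $n\to\infty$ and
then $q\to\infty$.

\paragraph{Step 1: sampling the scores.}
Independently of the data, draw $(b_1,\dots,b_q)$ uniformly from the sequences of
positive integers with sum $\ell'$. For each $r$, rearrange these lengths by an
independent uniform permutation, and let $0=d^r_0<\dots<d^r_q=\ell'$ be the partial
sums. Then $\{d^r_1,\dots,d^r_{q-1}\}$ is a uniformly random subset of $[\ell'-1]$ of
size $q-1$. Let $D$ count the pairs $(r,j)\in[R]\times[t]$ for which the score anchored
at $a_r-d^r_j$ is at least $S_{n+1}$.

Let $\Gcal$ be the event that $\min_jb_j\ge\sqrt m$ and
$\max_rd^r_t\le\theta'\ell'$. It has probability $1-o(1)$. On $\Gcal$, the largest
sampled lag is at most $\frac32(R-1)\ell+\theta'\ell'$. By the choice of $R$ and
$\theta'$, this is less than $m$ for large $n$, so every sampled score is a
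calibration score.

Let $K_r$ count the calibration scores that are at least $S_{n+1}$ and are anchored in
$(a_r-\ell',a_r)$. These intervals are disjoint, so $\sum_rK_r\le K$. Given the data,
the number of these $K_r$ scores anchored at one of
$a_r-d^r_1,\dots,a_r-d^r_{q-1}$ is hypergeometric. Its mean is
$(q-1)K_r/(\ell'-1)$ and its variance is at most $q$. With
$k_q=\lceil\alpha q/\rho'+q^{2/3}\rceil$, Chebyshev's inequality gives
\begin{equation}\label{eq:sample}
\err\le\PP{D<k_q,\ \Gcal}+o(1).
\end{equation}

\paragraph{Step 2: comparison with a buffer process.}
Fix lengths and permutations for which $\Gcal$ holds. Cut the time axis at
$a_r-d^r_j$ for $0\le j\le q$ and at $a_r-\ell-d^r_j$ for $0\le j\le t$, for every
$r$. The number of cuts is bounded in $n$. Since $\theta'<1/2$, the distances between
distinct cuts tend to infinity, uniformly on $\Gcal$.

Record the head at each cut, and the bag of the points between that head and the next
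cut. These records determine $D$. Apply Proposition~\ref{prop:bag} and the Markov
property to successive cuts. This shows that the joint law of the records is
within $o(1)$ of the product of their marginals in total variation, uniformly on
$\Gcal$. The same is true if the chain is restarted independently from stationarity at
every cut. We may thus bound \eqref{eq:sample} for the restarted chain.

For the restarted chain, the sampled scores come from the following buffer process.
The variables $\zeta_i$ are independent stationary trajectories of the chain. Slot $c$
represents the first $b_c$ entries of the trajectory that it holds. The function $g$
evaluates $s_n$ on the head of its first argument and on the union of the bags
represented by the slots.

To check this, fix $r$ and write $d^r_j-d^r_{j-1}=b_{\sigma(-j)}$. Let $\zeta_0$ start
at $a_r$. Let $\zeta_{-j}$ start at $a_r-d^r_j$ for $j\in[q]$, and let $\zeta_{-q-j}$
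start at $a_r-\ell-d^r_j$ for $j\in[t]$. Moving the anchor from $a_r-d^r_{j-1}$ to
$a_r-d^r_j$ removes the block $\zeta_{-j}$ from the window and adds the block
$\zeta_{-q-j}$, which has the same length. This is exactly the change from $B_{-j+1}$
to $B_{-j}$, and the new head is that of $\zeta_{-j}$.

When $\rho=\infty$, we have $R=1$ and every window also contains the block
$[a_1-\ell,a_1-\ell')$. We condition on this block and absorb it into $g$. In all
cases, given $(b_1,\dots,b_q)$, the $R$ groups are iid copies of one buffer process.

\paragraph{Step 3: passing to the limit.}
Drop the restriction to $\Gcal$, and apply Proposition~\ref{prop:buffer} with $k_q$ in
place of $k$ and with $M=q$. We have $\kappa/q\to\alpha/\rho'$ and $t/q\to\theta$.
Letting $\theta$ increase to $\theta_*=\min\{1/2,1/\rho'\}$ gives
\[
\limsup\ \err\le\min\bigg\{2\sqrt{\frac{\alpha}{\rho'\theta_*}},\
\frac{\sqrt{6(\alpha/\rho')(\theta_*+\alpha/\rho')}}{R\theta_*}\bigg\}.
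\]
The first term equals $2\sqrt\alpha$ when $\rho\ge2$, and is at most $2\sqrt{2\alpha}$
when $\rho\ge1$.

When $\rho<1$, we may assume $\rho>64\alpha$, since otherwise
$\lambda_*\le8\sqrt{\alpha\lambda_*}$. Here $\theta_*=1/2$, and the definition of $R$
gives $1<(3R+1)\rho/2\le2R\rho$. The second term is therefore at most
$4\rho\sqrt{3.1\,\alpha/\rho}\le8\sqrt{\alpha\rho}$. \qed

\subsection{Proof of Proposition~\ref{prop:restart}}\label{pf:restart}

Call a word of length at most $t$ \emph{complete} if the rule stops exactly at its last
letter, and \emph{open} if the rule has not stopped by its last letter. The empty word
is open. A word can be a concatenation of complete words in at most one way, found by
reading it from the left and restarting the rule after each stop. Write
\[
p=\PP{A},\qquad b=\frac1t\sum_{j=0}^{t-1}\PP{A,\ T'>j}.
\]
We may assume $p>0$, so that $b>0$. For $r\ge0$ and $0\le a\le t$, define
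\begin{align*}
F_{r,a}&=\{(\xi_{t+1},\dots,\xi_{t+a})\text{ consists of $r$ complete words}\},\\
E_{r,a}&=\{(\xi_1,\dots,\xi_a)\text{ consists of $r$ complete words, and }
(\xi_{a+1},\dots,\xi_{a+t})\text{ is open}\},
\end{align*}
and let $F_r=\bigcup_aF_{r,a}$. Switching two adjacent blocks of lengths $t$ and $a$
gives $\PP{A\cap F_{r,a}}=\PP{E_{r,a}}$. The events $E_{r,a}$ are pairwise disjoint,
because $(r,a)$ specifies where the restarted rule first fails to stop. Hence
\begin{equation}\label{eq:disjoint}
\sum_{r\ge0}\PP{A\cap F_r}\le1 .
\end{equation}

Now suppose that $F_r$ fails. Within the second half of the sequence, each of the $t$
letters is then preceded by some number $i<r$ of complete words and then an open word.
Therefore
\[
t\,\PP{A\setminus F_r}\le\sum_{i=0}^{r-1}\sum_{j=0}^{t-1}\sum_{a=0}^{t-1-j}
\PP{A,\ F_{i,a},\ (\xi_{t+a+1},\dots,\xi_{t+a+j})\text{ is open}}.
\]
In each summand, switch the blocks of lengths $a$ and $j$. The new event says that $A$
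holds, that $T'>j$, and that the $a$ letters following $\xi_{t+j}$ form $i$ complete
words. For fixed $i$ and $j$, these events are disjoint as $a$ varies. The innermost
sum is thus at most $\PP{A,\ T'>j}$, and $\PP{A\setminus F_r}\le rb$. Substituting in
\eqref{eq:disjoint},
\[
1\ge\sum_{r\ge0}(p-rb)_+\ge\int_0^\infty(p-xb)_+\,dx=\frac{p^2}{2b}. \qed
\]

\subsection{Proof of Proposition~\ref{prop:buffer}}\label{pf:buffer}

Give each copy of the process an independent sequence $(\gamma_i)$ of iid draws from
$Q$. Define the \emph{ghost scores} $\Vt_i=g(\gamma_i;B_i)$, which are evaluated at
points that never enter the buffer, and put
\[
\Dt=\sum_{r=1}^R\sum_{j=1}^t\One{\Vt^r_{-j}\ge\Vt^1_0}.
\]

\begin{lemma}\label{lem:ghost}
For every integer $c\ge1$,
\[
\PP{\Dt<c}\le\min\bigg\{2\sqrt{\frac ct},\ \frac{\sqrt{6c(t+c)}}{Rt}\bigg\}.
\]
\end{lemma}

\begin{lemma}\label{lem:decouple}
For $c=\lceil(\sqrt k+5.92\log M)^2\rceil$, we have $\PP{D<k}\le\PP{\Dt<c}+1/M$.
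\end{lemma}

Since $k\ge1$ and $\log M\ge1$, we have
$\kappa-(\sqrt k+5.92\log M)^2\ge0.08\cdot13.92>1$. The integer $c$ in
Lemma~\ref{lem:decouple} is therefore at most $\kappa$, and the two lemmas give the
proposition.

\subsubsection{Proof of Lemma~\ref{lem:ghost}}

\paragraph{One copy.}
Let $A$ be the event that fewer than $c$ of $\Vt_{-1},\dots,\Vt_{-t}$ are at least
$\Vt_0$. For a constant $v\in[-\infty,\infty)$, let
$C(v)=\sum_{j=1}^t\mathbf 1\{\Vt_{-j}>v\}$. We claim that
\begin{equation}\label{eq:local}
\PP{A,\ \Vt_0>v}\le\frac1t\sqrt{2\,\EE{C(v)}\,\EE{\min\{2c,C(v)\}}}.
\end{equation}
Let $H=(B_0,\gamma_0)$, and for $j\in[t]$ define the letters
\[
\xi_j=(\sigma(-j),\zeta_{-q-j},\gamma_{-j}),\qquad
\xi_{t+j}=(\sigma(j-1),\zeta_{j-1},\gamma_j).
\]
Read a letter $(x,z,\gamma)$ as an instruction to overwrite slot $x$ with $z$ and then
score $\gamma$. Starting from $B_0$, the letters $\xi_1,\dots,\xi_t$ produce
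$\Vt_{-1},\dots,\Vt_{-t}$. Starting again from $B_0$, the letters
$\xi_{t+1},\dots,\xi_{2t}$ produce $\Vt_1,\dots,\Vt_t$.

Given $\sigma$, the coordinates of $H$ and all the $\zeta$ and $\gamma$ variables in
the letters are iid with law $Q$. Since $2t\le q$, the slots in the letters are a
uniform sample without replacement. Thus $\xi_1,\dots,\xi_{2t}$ are exchangeable and
independent of $H$.

Given $H$, apply Proposition~\ref{prop:restart} to the rule that stops once $c$ of the
scores produced are at least $\Vt_0$. As $\Vt_0$ is a function of $H$,
\begin{equation}\label{eq:square}
\EE{\mathbf 1\{\Vt_0>v\}\,\PP{A\mid H}^2}
\le\frac2t\sum_{j=0}^{t-1}\PP{\Vt_0>v,\ A,\ T'>j}.
\end{equation}

Call an index $i\in\{-t,\dots,-1\}$ \emph{high} if $\Vt_i>v$ and at most $2c-2$ other
indices in this range have a score of at least $\Vt_i$. Considering a high index with
the smallest score shows that there are at most $2c-1$ high indices. There are also at
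most $C(v)$ of them.

The sequence $(\Vt_i)$ is stationary. After shifting time $0$ to time $-1-j$, the event
in the $j$-th summand of \eqref{eq:square} implies that $-1-j$ is high. The sum is
therefore at most $\EE{\min\{2c,C(v)\}}$. Also $\PP{\Vt_0>v}=\EE{C(v)}/t$, so
\eqref{eq:local} follows from the Cauchy--Schwarz inequality. Taking $v=-\infty$ gives
the first bound of the lemma.

\paragraph{Several copies.}
Let $v_r$ be the $c$-th largest of the scores $\Vt^{r'}_{-j}$ with $r'\ne r$ and
$j\in[t]$, or $-\infty$ if there are fewer than $c$ such scores. Let $C_r$ count the
scores $\Vt^r_{-j}$, $j\in[t]$, that exceed $v_r$.

If $\Dt<c$, then $A$ holds for the first copy and $\Vt^1_0>v_1$. The threshold $v_1$ is
independent of the first copy. Applying \eqref{eq:local} given $v_1$, and then the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:far}
\PP{\Dt<c}\le\frac1t\sqrt{2\,\EE{C_1}\,\EE{\min\{2c,C_1\}}}.
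\end{equation}

If some $C_r$ is positive, take the smallest score counted by any $C_r$, and let $r_*$
be its copy. This score exceeds $v_{r_*}$, so fewer than $c$ scores in the other copies
are at least as large. Hence $\sum_{r\ne r_*}C_r<c$. In every case, then,
\[
\sum_rC_r\le t+c\qquad\text{and}\qquad\sum_r\min\{2c,C_r\}\le3c .
\]
The $C_r$ are identically distributed. The two expectations in \eqref{eq:far} are thus
at most $(t+c)/R$ and $3c/R$, which gives the second bound. \qed

\subsubsection{Proof of Lemma~\ref{lem:decouple}}

We use a standard form of the Chernoff bound. Let $N$ be a sum of adapted indicators,
and let $\Lambda$ be the sum of their successive conditional means. For constants
$x,\mu\ge0$,
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\PP{N\le x,\ \Lambda\ge\mu}&\le e^{-(\sqrt\mu-\sqrt x)^2}&&\text{if }x\le\mu,\\
\PP{N\ge x,\ \Lambda\le\mu}&\le e^{-(\sqrt\mu-\sqrt x)^2}&&\text{if }x\ge\mu.
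\end{aligned}
\end{equation}
Both follow from $\mathbb E\exp\{\theta N-(e^\theta-1)\Lambda\}\le1$ with
$e^\theta=\sqrt{x/\mu}$, using $\theta\ge1-e^{-\theta}$. The cases $x=0$ and $\mu=0$
follow by taking limits.

Let $y=3\log M$ and $u=V^1_0$. The point $\zeta^1_0$ appears in no buffer at a time
$i\le0$. Hence $\Dt$ has the same law as
$D'=\sum_{r,j}\mathbf 1\{\Vt^r_{-j}\ge u\}$. Define
\[
p_{r,j}=Q\{z:g(z;B^r_{-j})\ge u\},\qquad
\widehat p_{1,j}=\frac1j\sum_{i=1}^j\One{g(\zeta^1_{-i};B^1_{-j})\ge u},
\]
and let $\widehat p_{r,j}=p_{r,j}$ for $r\ge2$. Let $\Lambda$ and $\widehat\Lambda$ be
the sums of $p_{r,j}$ and of $\widehat p_{r,j}$ over $[R]\times[t]$. We compare $D$,
$\widehat\Lambda$, $\Lambda$ and $D'$ in turn.

\paragraph{From $D$ to $\widehat\Lambda$.}
First reveal $\zeta^1_0$, $B^1_0$, $B^1_{-t}$, the unordered set
$J=\{\sigma^1(-t),\dots,\sigma^1(-1)\}$, and $(\sigma^r,B^r_{-t})$ for all $r\ge2$.
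This determines $u$. Given $\sigma^1$, the law of $(B^1_0,B^1_{-t})$ depends only on
$J$, so the order of $J$ is still uniform.

Next reveal $\sigma^1(-t),\dots,\sigma^1(-1)$ one at a time. Just before
$\sigma^1(-j)$ is revealed, $B^1_{-j}$ is known. The $j$ remaining slots of $J$ hold
$\zeta^1_{-j},\dots,\zeta^1_{-1}$ in $B^1_0$, and $\sigma^1(-j)$ is uniform among these
slots. The conditional probability that $V^1_{-j}\ge u$ is therefore $\widehat p_{1,j}$.

Finally, for each $r\ge2$, reveal $\zeta^r_{-t},\dots,\zeta^r_{-1}$ in order. The
conditional probability that $V^r_{-j}\ge u$ is $p_{r,j}$. By \eqref{eq:chernoff},
outside an event of probability at most $e^{-y}$,
\begin{equation}\label{eq:d1}
D<k\quad\Longrightarrow\quad\sqrt{\widehat\Lambda}<\sqrt k+\sqrt y .
\end{equation}

\paragraph{From $\widehat\Lambda$ to $\Lambda$.}
The level $u$ depends on $\zeta^1_{-1},\dots,\zeta^1_{-j}$, so we need a bound that is
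uniform over levels. Given $B^1_{-j}$, the values $g(\zeta^1_{-i};B^1_{-j})$,
$i\in[j]$, are iid. Represent them by uniform variables $U_i$ so that, for every $x$,
the $i$-th value is at least $x$ exactly when $U_i\le Q\{z:g(z;B^1_{-j})\ge x\}$.

Suppose that $j\widehat p_{1,j}=i$ and $jp_{1,j}>(\sqrt i+\sqrt y)^2$. Then $i<j$, and
at most $i$ of the $j$ uniform variables lie below $(\sqrt i+\sqrt y)^2/j<1$. For each
$i$, the latter event has probability at most $e^{-y}$ by \eqref{eq:chernoff}. Take a
union bound over $0\le i<j\le t$. Outside an event of probability at most
$\frac12t(t+1)e^{-y}$, we then have
$\sqrt{p_{1,j}}\le\sqrt{\widehat p_{1,j}}+\sqrt{y/j}$ for all $j\in[t]$. The Euclidean
triangle inequality gives
\begin{equation}\label{eq:d2}
\sqrt\Lambda\le\sqrt{\widehat\Lambda}+\sqrt{y(1+\log t)} .
\end{equation}

\paragraph{From $\Lambda$ to $D'$.}
Given everything except the $\gamma$ variables, $D'$ is a sum of independent indicators
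with total mean $\Lambda$. Outside an event of probability at most $e^{-y}$,
\begin{equation}\label{eq:d3}
\sqrt{D'}<\sqrt\Lambda+\sqrt y .
\end{equation}

The exceptional events have total probability at most $(2+M^2/2)M^{-3}\le1/M$. Outside
them, \eqref{eq:d1}--\eqref{eq:d3} show that $D<k$ implies
\[
\sqrt{D'}<\sqrt k+\sqrt y\,\big(2+\sqrt{1+\log t}\big)
\le\sqrt k+\sqrt3\,(2+\sqrt2)\log M\le\sqrt c . \qed
\]

\subsection{Proof of Proposition~\ref{prop:bag}}\label{pf:bag}

We close the path into a cycle, a device also used by \citet{lwo} for a different
purpose. Let $\mathcal C$ be the $\sigma$-field of events in $(Z_1,\dots,Z_\ell)$ that
are invariant under cyclic rotation. The bag $\mathcal B_\ell$ is
$\mathcal C$-measurable.

With respect to $P^\ell$, the density of $(Z_1,\dots,Z_\ell)$ is a rotation-invariant
function divided by $p(z_\ell,z_1)$. So for any $\phi\ge0$ that is integrable under
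$P\otimes P$,
\[
\EE{\phi(Z_\ell,Z_1)\mid\mathcal C}
=\frac{\sum_{i=1}^\ell\phi(Z_i,Z_{i+1})/p(Z_i,Z_{i+1})}
{\sum_{i=1}^\ell1/p(Z_i,Z_{i+1})},
\]
where indices in this display are taken modulo $\ell$. The two terms with $i=\ell$ are
bounded in probability, since the law of $(Z_\ell,Z_1)$ converges to $P\otimes P$ in
total variation. Dividing both sums by $\ell$ and applying the ergodic theorem to the
other terms gives
\begin{equation}\label{eq:cycle}
\EE{\phi(Z_\ell,Z_1)\mid\mathcal C}\to\iint\phi\,dP\,dP\quad\text{in probability}.
\end{equation}

With respect to the product of its marginals, $(Z_0,\mathcal B_\ell,Z_{\ell+1})$ has
density $\EE{p(x,Z_1)p(Z_\ell,x')\mid\mathcal B_\ell}$ at $(x,\mathcal B_\ell,x')$. By
Jensen's inequality, the total variation distance is at most
\[
\iint\EE{\big(1-\EE{p(x,Z_1)p(Z_\ell,x')\mid\mathcal C}\big)_+}\,dP(x)\,dP(x').
\]
By stationarity, $\phi(z,z')=p(z,x')p(x,z')$ has integral one for almost every
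$(x,x')$. The claim follows from \eqref{eq:cycle} and bounded convergence. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}\label{pf:fail}

Let $U_0,U_1,\dots$ be iid uniform on $(0,1)$. For (a), take $Z_i=U_i$ and
\[
S_i=\max_{0\le j\le L}\,(U_{i-j}+\theta j)
\]
with $\theta>0$. Suppose that the largest of $U_1,\dots,U_{n+1}$ is among the last
$L+1$, and that it exceeds all the others by more than $\theta L$. Then $S_{n+1}$ is
strictly larger than every calibration score, so $K=0<k$. As $\theta\to0$, the
probability of this event tends to $(L+1)/(n+1)$.

For (b), take $Z_i=(U_{i-1},U_i)$. This is a stationary Markov chain with $\beta(1)=0$.
Given $Z_i$ and the bag of $Z_{i-L},\dots,Z_{i-1}$, we can almost surely recover the
time order by matching coordinates. The scores in (a) are therefore almost surely equal
to scores with symmetric memory. \qed

\end{document}
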